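\documentclass[12pt,letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{cite,eucal}

\newcommand{\DI}{\Delta^V_I}
\newcommand{\DK}{\Delta^V_K}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tow}{tow}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[]{Local approximation of max-min linear programs \\
    on a crowded line without coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    Max-min LPs have a local approximation scheme in networks where the number of agents within distance $r$ grows slowly with $r$. We show that slow geometric growth is no substitute. Suppose that the agents lie on a line, each can talk to all agents within unit distance, and each constraint and objective spans at most one unit. The agents have unique identifiers but no coordinates, and their density is not bounded. For every finite set of permitted coefficient patterns, we prove that the threshold of local approximability in such networks is the same as in arbitrary networks. In particular, with 0/1 coefficients, at most $\DI \ge 2$ variables per constraint and at most $\DK \ge 2$ per objective, the threshold on a line is $\DI(1-1/\DK)$. Any ratio below the threshold requires horizon $\Omega(\log^{**} n)$ on instances of size $n$, even with randomisation. On the positive side, horizon $O(\log^* n + 1/\varepsilon)$ suffices for the ratio $1+\varepsilon$ on a line.
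\end{abstract}

\maketitle

\section{Introduction}

We study whether the geometry of a network helps a local algorithm to solve a linear program. Flor\'een, Kaski, Musto and Suomela~\cite{fkms} proved that max-min LPs have no local approximation scheme in general. They also gave an algorithm with the approximation ratio $\gamma(R-1)\gamma(R)$, where $\gamma(R)$ is the largest factor by which the number of agents in a ball grows when its radius goes from $R$ to $R+1$.

Their hard networks are tree-like. They argue that a network in a low-dimensional space, with short links and a reasonable distribution of nodes, should instead have a small $\gamma$. We ask how much of the positive result survives if we keep the low dimension and the short links but drop the assumption on the distribution. The answer is that the approximation threshold returns to its worst-case value, already in dimension one.

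\subsection{Max-min linear programs}

An \emph{instance} consists of finite nonempty sets of \emph{agents} $V$, \emph{resources} $I$ and \emph{beneficiary parties} $K$, with coefficients $a_{iv}, c_{kv} \ge 0$. The task is to
\begin{equation}\label{eq:lp}
    \begin{aligned}
        &\text{maximise} && \min_{k \in K} \sum_{v \in V} c_{kv} x_v \\
        &\text{subject to} && \sum_{v \in V} a_{iv} x_v \le 1 \quad (i \in I), \qquad x_v \ge 0 \quad (v \in V).
    \end{aligned}
\end{equation}
We write $\omega^*$ for the optimum and call $|V|+|I|+|K|$ the \emph{size}. Resources and parties are together called \emph{rows}. As in~\cite{fkms}, $V_i$ and $V_k$ are the sets of agents with a positive coefficient in the rows $i$ and $k$, and $I_v$ and $K_v$ are the sets of resources and parties in which $v$ has a positive coefficient. The sets $V_i$, $V_k$ and $I_v$ are nonempty. The constants $\DI$ and $\DK$ denote upper bounds on $|V_i|$ and $|V_k|$. Unlike~\cite{fkms}, we do not fix bounds on $|I_v|$ and $|K_v|$: the dependence on the density of the network is the subject of this work.

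The \emph{pattern} of a row is the multiset of its positive coefficients. A \emph{pattern set} $\Gamma$ consists of a finite nonempty set of resource patterns and a finite nonempty set of party patterns. A \emph{$\Gamma$-instance} uses only these patterns. For example, the bounds $\DI$ and $\DK$ together with a finite set of permitted coefficients define a pattern set. Given $\Gamma$, we fix an integer $m \ge 2$ and a real $B \ge 1$ such that every pattern has at most $m$ elements, all in $[1/B, B]$.

\subsection{Distributed setting}

Let $\cH$ be the hypergraph on $V$ with the hyperedges $V_i$ and $V_k$. In the \emph{general setting}, which is that of~\cite{fkms}, two agents can communicate if they are adjacent in $\cH$. An agent initially knows its rows, their members, and its own coefficients.

In a \emph{line instance} each agent also has a position on the real line, and the agents of each row lie within distance $1$ of each other. Communication takes place in the \emph{radio graph} $\cG$, which joins every two agents at distance at most~$1$. Thus $\cG$ is a unit interval graph that contains all links of $\cH$. In addition to the information above, an agent knows its neighbours in $\cG$. It does not know any positions or distances.

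\subsection{Local setting and approximation}

An algorithm has \emph{horizon} $r$ if each output $x_v$ is computed from the initial information of the agents within $r$ hops of $v$. It is \emph{local} if $r$ is a constant; the constant may depend on $\Gamma$ and on the desired accuracy. It has \emph{approximation ratio} $\alpha$ if $x$ is feasible and every party receives at least $\omega^*/\alpha$. The \emph{threshold} of a class of instances is the infimum of the ratios that local algorithms achieve on it.

Our lower bound holds for a wider class of algorithms. An algorithm may be designed for instances of size at most $n$, where the agents and rows have distinct identifiers from $\{1,\dots,n\}$. It may be randomised, and the constraints and the approximation guarantee need only hold in expectation.

Let $\tow(0) = 1$ and $\tow(j+1) = 2^{\tow(j)}$. Then $\log^* n$ is the least $j$ with $\tow(j) \ge n$, and $\log^{**} n$ is the number of times $\log^*$ must be applied to $n$ to reach a value of at most $1$.

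\subsection{Brackets}\label{ssec:brackets}

We express the threshold in terms of a relaxation of~\eqref{eq:lp}. A \emph{bracket of value $\omega$} assigns numbers $0 \le \ell_v \le u_v$ to each agent so that
\begin{align}
    a_{iv} u_v + \sum_{w \in V_i \setminus \{v\}} a_{iw} \ell_w &\le 1 && (i \in I,\ v \in V_i), \label{eq:br-i} \\
    c_{kv} \ell_v + \sum_{w \in V_k \setminus \{v\}} c_{kw} u_w &\ge \omega && (k \in K,\ v \in V_k). \label{eq:br-k}
\end{align}
Let $\beta(\Gamma)$ be the supremum of $\omega/\omega^*(\cX)$ over all $\Gamma$-instances $\cX$ and all values $\omega$ of their brackets. Taking $\ell = u$ to be an optimal solution shows that $\beta(\Gamma) \ge 1$.

If the patterns respect the bounds $\DI, \DK \ge 2$, then
\begin{equation}\label{eq:beta}
    \beta(\Gamma) \le \DI (1 - 1/\DK).
\end{equation}
To see this, write $a_i$ and $c_k$ for the coefficient vectors of the rows. Summing~\eqref{eq:br-i} over $v \in V_i$ and using $a_i \ell \le 1$ shows that $x = (u + (\DI-1)\ell)/\DI$ is feasible. Summing~\eqref{eq:br-k} over $v \in V_k$ and using $c_k u \ge \omega$ gives $c_k(\ell + (\DK-1)u) \ge \DK \omega$. Since $\DI(\DK-1)x \ge \ell + (\DK-1)u$, the bound follows.

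Equality holds in~\eqref{eq:beta} if $\Gamma$ contains the all-ones resource pattern of size $\DI$ and the all-ones party pattern of size $\DK$. Indeed, take $\DK$ resources, $\DI$ parties, and one agent for each resource--party pair. Then $\omega^* = \DK/\DI$, while $\ell = 0$, $u = 1$ is a bracket of value $\DK - 1$.

\subsection{Contributions}

In Section~\ref{sec:inapprox} we show that any ratio below $\beta(\Gamma)$ requires horizon $\Omega(\log^{**} n)$ on line $\Gamma$-instances. In Section~\ref{sec:approx} we achieve any ratio above $\beta(\Gamma)$ by a local algorithm in the general setting. Hence, for every pattern set, \emph{the threshold on a line equals the threshold in arbitrary networks}. If some local algorithm achieves the ratio $\alpha$ on all line $\Gamma$-instances, then for every $\varepsilon > 0$ another achieves $\alpha + \varepsilon$ on all $\Gamma$-instances, without identifiers or radio links.

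Geometry does help once the horizon is allowed to grow slowly. In Section~\ref{ssec:line-alg} we achieve the ratio $1+\varepsilon$ on all line instances with horizon $O(\log^* n + 1/\varepsilon)$.

\section{Applications}\label{sec:appl}

Line instances arise when a sensor network is deployed along a tunnel or a pipeline. In the data gathering problem of~\cite{fkms}, for example, every battery and every monitored area then involves only nearby wireless links. Our results show that an approximation scheme for such a problem, if its horizon is to be independent of the density, must exploit more than the geometry and the coefficient patterns.

The hard instances come from another task in such a network: estimating the lengths of links. Suppose that each device can tell which device lies exactly one unit to its right. Three consecutive links that fit in one unit have a total length of at most $1$. Two consecutive links that cover one unit have a total length of at least $1$. Treat the former conditions as resources and the latter as parties. The true lengths form a solution of value $1$, and guessing $1/3$ for every link gives $2/3$. The argument of Section~\ref{sec:inapprox} shows that, in the worst case, no local algorithm does better than this guess.

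\section{Related work}

The lower bound of~\cite{fkms} was raised to $\DI(1-1/\DK)$ by Flor\'een, Hassinen, Kaski and Suomela~\cite{fhks}. Flor\'een, Kaasinen, Kaski and Suomela~\cite{fkks} matched it up to an arbitrary $\varepsilon$; see also the journal version~\cite{tocs}. For networks of relative growth $1+\delta$, a lower bound of $1+\delta/2$ is proved in~\cite{fhks} when $\delta < 1/10$ and $\DI, \DK \ge 3$. These lower bounds have the advantage of holding at bounded degree. However, they all use graphs of high girth whose balls have exponentially large independent sets. In a line instance, a ball of radius $r \ge 1$ is a union of at most $2r$ cliques.

Kuhn, Moscibroda and Wattenhofer~\cite{kmw} use geometric information to approximate packing and covering LPs locally in unit disk graphs. Without such information, Schneider and Wattenhofer~\cite{sw} find a maximal independent set in $O(\log^* n)$ rounds in graphs of bounded independence. Lenzen and Wattenhofer~\cite{lw} rule out deterministic local constant-factor approximations of dominating sets in unit disk graphs. That bound rests on symmetry breaking and does not carry over to LPs, where one can average over all assignments of identifiers. Closer to our setting, Halld\'orsson and Konrad~\cite{hk} prove lower bounds for randomised one-round algorithms that find independent sets in geometric graphs. We are not aware of an earlier lower bound for max-min LPs in unit interval or unit disk networks.

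Our proofs borrow several ideas. Removing one round at a time goes back to Linial~\cite{linial}. Naor and Stockmeyer~\cite{ns} introduced the use of Ramsey's theorem to neutralise identifiers, and G\"o\"os, Hirvonen and Suomela~\cite{ghs} use it to transfer approximation lower bounds between models. We apply it instead to the \emph{numbers of agents} in different parts of the network. The LP on link lengths was suggested by the fact that the homeomorphisms of a circle have no common invariant probability measure; see Ghys~\cite{ghys} for background. In Section~\ref{sec:approx}, the propagation of upper and lower bounds and the averaging over its depth follow~\cite{fkks}, and the table of outputs adapts the power set construction of Feder and Vardi~\cite{fv}.

\section{Inapproximability}\label{sec:inapprox}

In this section we prove our main result.

\begin{theorem}\label{thm:inapprox}
    Let $\Gamma$ be a pattern set and let $1 \le \alpha < \beta(\Gamma)$. Every algorithm, deterministic or randomised, that has approximation ratio $\alpha$ on the line $\Gamma$-instances of size at most $n$ has horizon at least
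    \[
        \frac{\log^{**} n}{4m} - O(1).
    \]
    The additive constant depends only on $\Gamma$ and $\alpha$.
\end{theorem}

\subsection{Proof outline}

Fix a $\Gamma$-instance $\cX$ with a bracket $(\ell,u)$ of value $\omega > \alpha\,\omega^*(\cX)$. We build line instances $\cS$ in which every agent of $\cX$ has one copy for each short segment of a finite point set. Interpolating between $\ell_v$ and $u_v$ according to the length of the segment gives a solution of value at least $\omega$.

An algorithm cannot see lengths, but it can count points. The main step is to arrange the points so that counting is useless: the algorithm will treat certain segments that together fit in one unit in the same way as certain segments that together cover many units. Its common output on these segments is then a solution of $\cX$ itself, of value nearly $\omega/\alpha$. This is a contradiction.

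\subsection{Ladders}

A \emph{ladder} is a strictly increasing map $f$ from a set $\{b, b+1, \dots\}$ of nonnegative integers to itself, with $f(z) > z$ for all $z$. The elements of the domain are called \emph{points}, and $f^j$ denotes the $j$th iterate.

For every ladder there is a strictly increasing real function $\varphi$ on the points with
\begin{equation}\label{eq:phi}
    \varphi(f(z)) = \varphi(z) + 1.
\end{equation}
To construct it, let $\varphi$ increase from $0$ to $1$ on $[b, f(b)]$. The map $f$ sends $[f^{j-1}(b), f^j(b)]$ into $[f^j(b), f^{j+1}(b)]$, endpoints to endpoints. Once $\varphi$ is defined on the former interval, define it on the image by~\eqref{eq:phi} and on the rest of the latter interval by linear interpolation.

An \emph{arc} is a pair of points $(z,z')$ with $z < z' \le f(z)$. Its \emph{length} $\varphi(z') - \varphi(z)$ lies in $(0,1]$. An \emph{$s$-chain} is a sequence $z_0 < \dots < z_s$ in which consecutive points form arcs. The chain is
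\[
    \text{\emph{short} if } z_s \le f(z_0), \qquad \text{\emph{long} if } z_s \ge f^{s-1}(z_0).
\]
By~\eqref{eq:phi}, the lengths of the arcs sum to at most $1$ in a short chain and to at least $s-1$ in a long chain, and conversely. Hence an initial segment of a short chain is short and an initial segment of a long chain is long. Both properties are also preserved when $f$ is applied to every point of the chain.

\subsection{Construction of $\cS$}

Let $f$ be a ladder and $N$ an integer. The instance $\cS(f,N)$ uses only the points $z \le N$. Fix an order of the agents in each row of $\cX$.

For each agent $v$ of $\cX$ and each arc $(z,z')$ there is an agent $(v,z,z')$. We say that it \emph{sits at} the point $z$, and we give it the position $\varphi(z)/m$.

For each resource $i$ of $\cX$, with the agents $v_1,\dots,v_s$, and each short $s$-chain $z_0 < \dots < z_s$, there is a resource in which $(v_j, z_{j-1}, z_j)$ has the coefficient $a_{iv_j}$ for $j = 1,\dots,s$. In the same way, there is a copy of each party of $\cX$ with $s$ agents for each long $s$-chain.

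Finally, we make sure that every agent has a resource. Fix a resource $i(v) \in I_v$ for each agent $v$ of $\cX$. For each $(v,z,z')$, add a \emph{guard}: a copy of $i(v)$ in which $v$ is replaced by $(v,z,z')$ and the other members are new agents. The new agents sit at $z$ and belong to no other row.

Every row has a pattern from $\Gamma$, and the positions of its agents differ by less than $1$. In all our uses of the construction there is a point $z$ with $f^m(z) \le N$, so there are long chains and hence parties. Thus $\cS(f,N)$ is a line $\Gamma$-instance. Agents sitting at $y \le y'$ are adjacent in $\cG$ if and only if $y' \le f^m(y)$. The size of the instance is at most $C(N+1)^{m+1}$, where $C$ depends only on $\cX$ and $m$.

\subsection{A feasible solution of $\cS$}\label{ssec:feasible}

If the arc $(z,z')$ has length $\lambda$, give the agent $(v,z,z')$ the value
\[
    \ell_v + \lambda (u_v - \ell_v).
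\]
Give the new agents of the guards the value $0$. The guards are satisfied because~\eqref{eq:br-i} implies $a_{iv} u_v \le 1$.

Consider a copy of a resource $i$ on a short chain with the arc lengths $\lambda_1,\dots,\lambda_s$. Since $\sum_j \lambda_j \le 1$, its load is at most
\[
    \sum_{v \in V_i} a_{iv} \ell_v + \max_{v \in V_i} a_{iv} (u_v - \ell_v) \overset{\eqref{eq:br-i}}{\le} 1.
\]
On a long chain we have $\sum_j (1-\lambda_j) \le 1$, and each term is nonnegative. Hence a copy of a party $k$ receives at least
\[
    \sum_{v \in V_k} c_{kv} u_v - \max_{v \in V_k} c_{kv} (u_v - \ell_v) \overset{\eqref{eq:br-k}}{\ge} \omega.
\]
Therefore the optimum of $\cS(f,N)$ is at least $\omega$.

\subsection{Choosing the ladder}

For $t \ge 0$, the \emph{$t$-type} of an arc $(z,z')$ of a ladder $f$ consists of the number $z'-z$ and the sequence
\[
    f(y) - z, \qquad y = z, z+1, \dots, f^t(z).
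\]
It describes $f$ on $[z, f^t(z)]$ up to translation. The last term, $f^{t+1}(z) - z$, is the \emph{span} of the type. Since the sequence is increasing and positive, there are at most $N 2^N$ different $t$-types of span at most $N$.

\begin{lemma}\label{lem:ramsey}
    For all $m, q \ge 2$ there are integers $N_0, N_1, \dots$ with
    \begin{equation}\label{eq:size}
        \log^{**} N_t \le 2t + O_{m,q}(1)
    \end{equation}
    such that the following holds. For every colouring of the $t$-types with $q$ colours, some ladder $f$ has a short $m$-chain and a long $m$-chain such that the $t$-types of all their arcs have the same colour, and $f^{t+1}(z) \le N_t$ for every point $z$ of the two chains.
\end{lemma}

We use Ramsey's theorem with the bound of Erd\H{o}s and Rado~\cite{er}, in the following weak form. There is an absolute constant $c_0$ such that, for $1 \le s \le H$ and $Q \ge 2$, every $Q$-colouring of the $s$-subsets of a set of
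\begin{equation}\label{eq:er}
    M = \tow\bigl(c_0 (s + \log^* (QH))\bigr)
\end{equation}
elements is constant on the $s$-subsets of some $H$-element subset.

\begin{proof}
We use induction on $t$.

\emph{The case $t = 0$.} A $0$-type is just the pair $(z'-z,\ f(z)-z)$. By Ramsey's theorem for pairs, there are powers $e_0 < e_1 < \dots < e_{2m}$ of $m$, bounded in terms of $m$ and $q$, such that all types $(e_j, e_{j'})$ with $j < j'$ have the same colour. Let $z_0 = 0$ and $z_{j+1} = z_j + e_{2j+1}$ for $0 \le j < m$. Define the ladder
\[
    f(z) =
    \begin{cases}
        z + e_{2j+2} & \text{if } z_j \le z < z_{j+1},\ 0 \le j < m, \\
        z + e_{2m} & \text{if } z \ge z_m.
    \end{cases}
\]
Each pair $(z_j, z_{j+1})$ is an arc of type $(e_{2j+1}, e_{2j+2})$. If $1 \le j < m$ and $z < z_j$, then $f(z) \le z + e_{2j} < z_{j+1}$. Starting from $z_0 < z_1$, we obtain $f^{m-1}(z_0) < z_m$. Thus $z_0, \dots, z_m$ is a long chain.

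We have $m e_0 \le e_1 = z_1 < f(0)$. Hence $0, e_0, 2e_0, \dots, m e_0$ is a short chain, and all its arcs have the type $(e_0, e_2)$. Finally, $f(z_m)$ is bounded in terms of $m$ and $q$. Let $N_0$ be such a bound, chosen to exceed both $q$ and a sufficiently large absolute constant.

\emph{Stretching a ladder.} Let $t \ge 1$, let $f$ be a ladder, and let $p(0) < p(1) < \cdots$ be powers of two. For each point $z$ of $f$, define
\begin{equation}\label{eq:stretch}
    F(y) = p(f(z)) + y - p(z) \qquad \text{for } p(z) \le y < p(z+1).
\end{equation}
For these $y$ we have
\[
    y < F(y) < p(f(z)) + p(z+1) \le 2p(f(z)) \le p(f(z+1)).
\]
The last expression equals $F(p(z+1))$, so $F$ is a ladder. Since $F(p(z)) = p(f(z))$, the map $p$ takes arcs, short chains and long chains of $f$ to those of $F$.

Let $(z,z')$ be an arc of $f$ with the $(t-1)$-type $\tau$. Put $d = f^{t-1}(z)$ and $e = f^t(z)$, and consider the list
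\[
    Y = \bigl( p(z), p(z+1), \dots, p(e),\ p(f(d+1)), p(f(d+2)), \dots, p(f(e)) \bigr).
\]
It is strictly increasing because $f(d+1) > f(d) = e$. Its length $s(\tau)$ is determined by $\tau$ and is at most $2(e-z)+1$, where $e-z$ is the span of $\tau$.

We claim that \emph{the $t$-type of the arc $(p(z), p(z'))$ of $F$ is a function of $\tau$ and $Y$.} This type is determined by $p(z')$ and by $F$ on the interval $[p(z), F^t(p(z))] = [p(z), p(e)]$. By~\eqref{eq:stretch}, it is therefore determined by the numbers $p(z')$, $p(y)$ and $p(f(y))$ for $z \le y \le e$. All of them occur in $Y$, and $\tau$ tells us where. For $p(z')$ and $p(y)$ this is immediate. For $y \le d$, the offset $f(y) - z$ is part of $\tau$. For $y > d$, the number $p(f(y))$ is entry $y-d$ of the second part of $Y$, whatever the value of $f(y)$ may be. This proves the claim.

\emph{The inductive step.} Let $N = N_{t-1}$ and let $\chi$ be a colouring of the $t$-types. Write $\chi_\tau(Y)$ for the colour of the $t$-type determined by $\tau$ and $Y$. If the pair $(\tau, Y)$ never arises, choose $\chi_\tau(Y)$ arbitrarily.

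Colour each set $Z$ of $2N+1$ powers of two by a vector with one entry for each $(t-1)$-type $\tau$ of span at most $N$. The entry is $\chi_\tau(Y)$, where $Y$ lists the $s(\tau)$ smallest elements of $Z$. This uses at most $Q = q^{N2^N}$ colours. Apply~\eqref{eq:er} with $s = 2N+1$ and $H = 4N+2$ to the first $M$ powers of two. We obtain a homogeneous set $p(0) < \dots < p(4N+1) < 2^M$, which we extend to an infinite increasing sequence of powers of two.

Any increasing list of $s(\tau)$ numbers from $p(0), \dots, p(2N)$ is an initial segment of a $(2N+1)$-subset of the homogeneous set. Hence $\chi_\tau$ takes a single value on all such lists; call it $\chi'(\tau)$. Define $\chi'$ arbitrarily on the $(t-1)$-types of span larger than $N$.

Apply the induction hypothesis to $\chi'$. We obtain a ladder $f$ and two chains whose largest point $\bar z$ satisfies $f^t(\bar z) \le N$. Put $\bar y = f^{t-1}(\bar z)$ and redefine $f(y) = f(\bar y) + y - \bar y$ for $y > \bar y$. This affects neither the chains nor the $(t-1)$-types of their arcs, and now $f^{t+1}(\bar z) \le 2N$.

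Stretch $f$ by $p$. For each arc of the two chains, the type $\tau$ has span at most $N$, and the list $Y$ is drawn from $p(0), \dots, p(2N)$. The image of the arc therefore has the colour $\chi'(\tau)$ under $\chi$, and this colour is the same for all the arcs. For each point $z$ of the chains,
\[
    F^{t+1}(p(z)) = p(f^{t+1}(z)) \le p(2N) < 2^M.
\]

Since $q \le N$, we may take $N_t = \tow(c_1 N_{t-1})$ for an absolute integer constant $c_1$. As $N_0$ is large, $\log^* \log^* N_t = \log^*(c_1 N_{t-1}) \le N_{t-1}$, which gives~\eqref{eq:size}.
\end{proof}

\subsection{The solution achieved by $\cA$}

Let $\cA$ be an algorithm with horizon $r$ and ratio $\alpha$ on the line $\Gamma$-instances of size at most $n$. Choose $0 < \delta \le 1$ with
\begin{equation}\label{eq:delta}
    \omega/\alpha - mB\delta > \omega^*(\cX).
\end{equation}
Let $V$ be the set of agents of $\cX$, and put
\[
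    q = (\lfloor B/\delta \rfloor + 1)^{|V|}, \qquad h = m(r+1), \qquad t = 2h, \qquad N = N_t.
\]
Note that $q$ does not depend on $r$ or $n$. Suppose that $n \ge C(N+1)^{m+1}$, so that $\cA$ applies to the instances $\cS(f,N)$. We run it with distinct identifiers drawn uniformly at random from $\{1,\dots,n\}$.

Let $(z,z')$ be an arc of $f$ with $f^{t+1}(z) \le N$, and let $v \in V$. We claim that the expected output of the agent
\begin{equation}\label{eq:agent}
    \bigl(v,\ f^h(z),\ f^h(z')\bigr)
\end{equation}
in $\cS(f,N)$ depends only on $v$ and on the $t$-type $\tau$ of $(z,z')$.

One hop in $\cG$ changes $\varphi$ by at most $m$. Hence every agent that is mentioned in the information available within $r$ hops of~\eqref{eq:agent} sits at a point $y$ with $|\varphi(y) - \varphi(f^h(z))| \le h$. By~\eqref{eq:phi}, these are the points of $W = [z, f^t(z)]$.

Up to translation, $\tau$ determines $f$ on $W$. It therefore determines the agents that sit in $W$ and identifies~\eqref{eq:agent} among them. The rows and radio links among these agents are defined by comparing iterates $f^j(y)$, for $y \in W$, with points that are at most $f^{t+1}(z)$. Such an iterate either can be computed from $f$ on $W$ or exceeds $f^{t+1}(z)$, so $\tau$ decides all these comparisons. Finally, the identifiers on this part of the instance form a uniformly random injection, whatever the rest of the instance is. This proves the claim.

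Denote the expected output by $\Phi_v(\tau)$. The guards imply $0 \le \Phi_v(\tau) \le B$. Colour $\tau$ by the vector $(\lfloor \Phi_v(\tau)/\delta \rfloor)_{v \in V}$, and colour the types that do not arise in this way by the zero vector. This uses at most $q$ colours. Lemma~\ref{lem:ramsey} gives a ladder $f$, a short and a long $m$-chain, and numbers $x_v \ge 0$ such that
\begin{equation}\label{eq:flat}
    x_v \le \Phi_v(\tau) \le x_v + \delta
\end{equation}
for every $v \in V$ and the type $\tau$ of every arc of the two chains.

Consider a resource $i$ of $\cX$ with $s$ agents. Take the first $s$ arcs of the short chain and apply $f^h$. The result is a short $s$-chain, so it carries a copy of $i$ in $\cS(f,N)$. All agents of this copy are of the form~\eqref{eq:agent}. Its expected load is at most $1$, and~\eqref{eq:flat} gives
\[
    \sum_{v \in V_i} a_{iv} x_v \le 1.
\]
In the same way, the long chain yields a copy of each party $k$ of $\cX$. By Section~\ref{ssec:feasible}, its expected benefit is at least $\omega/\alpha$. Thus
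\[
    \sum_{v \in V_k} c_{kv} x_v \overset{\eqref{eq:flat}}{\ge} \omega/\alpha - mB\delta \overset{\eqref{eq:delta}}{>} \omega^*(\cX).
\]
So $x$ is a feasible solution of $\cX$ whose value exceeds the optimum, a contradiction.

We conclude that $n < C(N_t+1)^{m+1}$. By~\eqref{eq:size},
\[
    \log^{**} n \le 2t + O(1) = 4m(r+1) + O(1).
\]
This completes the proof of Theorem~\ref{thm:inapprox}.

\medskip

The bound also holds when communication is along $\cH$, as in~\cite{fkms}.

\begin{corollary}\label{cor:inapprox}
    Let $\DI, \DK \ge 2$ and $1 \le \alpha < \DI(1-1/\DK)$. The ratio $\alpha$ requires horizon $\Omega(\log^{**} n)$ on each of the following classes of instances with $|V_i| \le \DI$, $|V_k| \le \DK$ and size at most $n$:
    \begin{enumerate}
        \item[(a)] line instances with all coefficients in $\{0,1\}$;
        \item[(b)] in the general setting, instances with $a_{iv} \in \{0, \frac12, 1\}$ and $c_{kv} \in \{0,1\}$ for which adjacency in $\cH$ is a unit interval graph.
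    \end{enumerate}
\end{corollary}

\begin{proof}
    Part (a) follows from Theorem~\ref{thm:inapprox} and the example in Section~\ref{ssec:brackets}. For (b), take an instance from (a) and add the constraint $\frac12 x_v + \frac12 x_w \le 1$ for each edge $\{v,w\}$ of $\cG$, with an identifier computed from those of $v$ and $w$. These constraints are redundant, since feasibility already implies $x_v \le 1$. Adjacency in the new hypergraph is exactly $\cG$, and the size is at most $n + n^2$. An algorithm for (b) thus gives an algorithm for (a) with the same horizon and ratio.
\end{proof}

The degree of the network must grow in these examples. If adjacency in $\cH$ is a unit interval graph of maximum degree $\Delta$, then $\gamma(R) = 1 + O(\Delta/R)$, and the algorithm of~\cite{fkms} achieves $1+\varepsilon$ with horizon $O(\Delta/\varepsilon)$. An instance of size at most $\Delta$ has degree at most $\Delta$, so Corollary~\ref{cor:inapprox} shows that the dependence on $\Delta$ cannot be removed: any ratio below the general threshold needs horizon $\Omega(\log^{**} \Delta)$.

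\section{Approximability}\label{sec:approx}

We now show that the ratio in Theorem~\ref{thm:inapprox} is the best possible, and that no geometry is needed to match it.

\begin{theorem}\label{thm:approx}
    For every pattern set $\Gamma$ and every $\varepsilon > 0$, there is a deterministic local algorithm in the general setting with approximation ratio $\beta(\Gamma) + \varepsilon$ on all $\Gamma$-instances. It uses no identifiers, and its horizon depends only on $\Gamma$ and $\varepsilon$.
\end{theorem}

The algorithm can also be run on a line instance, since $\cG$ contains the links of $\cH$. Together with Theorem~\ref{thm:inapprox}, this gives the following.

\begin{corollary}
    For every pattern set $\Gamma$, the threshold of the line $\Gamma$-instances and the threshold of all $\Gamma$-instances are both equal to $\beta(\Gamma)$.
\end{corollary}

\subsection{Algorithm}

The agents try to compute a bracket and look up their outputs in a fixed table. Let $\delta > 0$ be small and let $T$ be a large integer. A \emph{target} is a multiple of $\delta$ in $[0, mB^2]$. Every feasible solution has $x_v \le B$, and setting $x_v = 1/(mB)$ for all $v$ is feasible. Hence
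\begin{equation}\label{eq:range}
    1/(mB^2) \le \omega^* \le mB^2.
\end{equation}

Write $\lceil \cdot \rceil_\delta$ and $\lfloor \cdot \rfloor_\delta$ for rounding up and down to a multiple of $\delta$. For each target $\omega$ in parallel, the agents start from $\ell^0_v = 0$ and compute
\begin{align}
    u^t_v &= \biggl\lceil \min_{i \in I_v} \frac{1 - \sum_{w \ne v} a_{iw} \ell^t_w}{a_{iv}} \biggr\rceil_\delta, \label{eq:u} \\
    \ell^{t+1}_v &= \biggl\lfloor \max \Bigl\{ 0,\ \max_{k \in K_v} \frac{\omega - \sum_{w \ne v} c_{kw} u^t_w}{c_{kv}} \Bigr\} \biggr\rfloor_\delta. \label{eq:l}
\end{align}
By induction, $\ell^t_v$ is nondecreasing and $u^t_v$ is nonincreasing in $t$. If $\omega \le \omega^*$ and $x^*$ is an optimal solution, induction also gives $\ell^t_v \le x^*_v \le u^t_v$.

The agent $v$ \emph{rejects} $\omega$ at time $t$ if $\ell^t_v > u^t_v$, or if $v$ or one of its neighbours in $\cH$ rejected $\omega$ at time $t-1$. No target $\omega \le \omega^*$ is ever rejected. The \emph{state} $\sigma^t_v$ is the triple $(\omega, \ell^t_v, u^t_v)$ for the largest target $\omega$ that $v$ does not reject at time $t$. This target is at least $\omega^* - \delta$.

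Let $a_{\min}$ be the smallest coefficient in the resource patterns of $\Gamma$. Let $P$ be the set of pairs $(\ell,u)$ of multiples of $\delta$ with $0 \le \ell \le u \le 1/a_{\min} + \delta$. Every state consists of a target and an element of $P$. Let $S$ be the number of such triples; it depends only on $\Gamma$ and $\delta$.

To define the table, form for each target $\omega$ an instance $\cX_\omega$ whose agents are $m$ copies of each pair $(\ell,u) \in P$. Its resources are all rows on distinct agents that have a resource pattern from $\Gamma$ and satisfy~\eqref{eq:br-i} with the right-hand side $1 + \delta B$. Its parties are all rows on distinct agents that have a party pattern from $\Gamma$ and satisfy~\eqref{eq:br-k} with the right-hand side $\omega - \delta B$. Every agent has a resource: give it the coefficient $a_{\min}$ and fill the other places of that pattern with copies of $(0,0)$.

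Dividing the pairs by $1 + \delta B$ gives a bracket of $\cX_\omega$. By the definition of $\beta(\Gamma)$, there is a feasible solution in which every party receives at least
\begin{equation}\label{eq:table}
    \frac{\omega - \delta B}{(1 + \delta B)\, \beta(\Gamma)}.
\end{equation}
(If there are no parties, take the zero solution.) Permuting the copies of a pair maps $\cX_\omega$ to itself. After averaging over these permutations, all copies of $(\ell,u)$ have the same value, which we denote by $y(\omega,\ell,u)$. It lies in $[0,B]$.

The table $y$ does not depend on the input. The agent $v$ outputs
\[
    x_v = \frac{1}{T + m^2 B^2 S} \sum_{t=0}^{T-1} y(\sigma^t_v),
\]
which requires horizon $O(T)$.

\subsection{Constraints}

Call a row \emph{calm} at time $t$ if $\sigma^{t+1}_v = \sigma^t_v$ for all its agents. The target of an agent never increases, and while it stays the same, the interval $[\ell^t_v, u^t_v]$ can only shrink. Thus an agent never returns to a state that it has left, and each row is calm at all but at most $mS$ times.

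If $v$ and $w$ share a row, the target of $v$ at time $t+1$ is at most that of $w$ at time $t$, and vice versa. Hence the agents of a calm row have a common target $\omega$. For a calm resource,~\eqref{eq:u} shows that their states satisfy~\eqref{eq:br-i} with the right-hand side $1 + \delta B$. For a calm party,~\eqref{eq:l} and $\ell^{t+1}_v = \ell^t_v$ show that they satisfy~\eqref{eq:br-k} with the right-hand side $\omega - \delta B$. In both cases, replacing the agents by distinct copies of their pairs gives a row of $\cX_\omega$.

Consequently, the sum $\sum_v a_{iv}\, y(\sigma^t_v)$ is at most $1$ when $i$ is calm, and it is at most $mB^2$ at any time. Its total over $0 \le t < T$ is at most $T + m^2 B^2 S$, so $x$ is feasible.

\subsection{Benefit}

When a party $k$ is calm, the sum $\sum_v c_{kv}\, y(\sigma^t_v)$ is at least~\eqref{eq:table} for a target $\omega \ge \omega^* - \delta$. For $\delta$ small enough that $\delta(1+B) < 1/(mB^2)$, we therefore have
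\[
    \sum_{v \in V_k} c_{kv} x_v \ge \frac{T - mS}{T + m^2 B^2 S} \cdot \frac{\omega^* - \delta(1+B)}{(1 + \delta B)\, \beta(\Gamma)}.
\]
By~\eqref{eq:range}, we can choose first $\delta$ and then $T$, depending only on $\Gamma$ and $\varepsilon$, so that the right-hand side is at least $\omega^*/(\beta(\Gamma) + \varepsilon)$. This completes the proof of Theorem~\ref{thm:approx}.

\subsection{A slowly growing horizon}\label{ssec:line-alg}

Finally, we show that a slowly growing horizon removes the obstacle on a line. We use the averaging algorithm of~\cite{fkms}, but count only the agents of a maximal independent set.

\begin{theorem}\label{thm:line}
    For every $0 < \varepsilon \le 1$ there is a deterministic algorithm with approximation ratio $1+\varepsilon$ and horizon $O(\log^* n + 1/\varepsilon)$ on all line instances of size at most $n$ with identifiers from $\{1,\dots,n\}$. The coefficients and the sizes of the rows are arbitrary.
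\end{theorem}

\begin{proof}
    The algorithm of Schneider and Wattenhofer~\cite{sw} finds a maximal independent set deterministically in $O(\log^* n)$ rounds in any class of graphs where the independence number of a ball is bounded by a fixed polynomial in its radius. Use it to find such a set $J$ in $\cG$. Let $J_v(\rho)$ be the set of members of $J$ within $\rho$ hops of $v$, and let $R = \lceil 18/\varepsilon \rceil + 1$.

    For $j \in J$, let $x^j$ be a feasible solution that vanishes outside the ball of radius $R$ around $j$ and maximises the least benefit of the parties contained in this ball. Ties are broken by a fixed rule, and $x^j = 0$ if there is no such party. Each of these parties receives at least $\omega^*$. The agent $v$ outputs
    \[
        x_v = \frac{1}{|J_v(R+1)|} \sum_{j \in J_v(R)} x^j_v.
    \]
    This takes $O(R)$ further rounds.

    For a resource $i$, let $U = \bigcup_{v \in V_i} J_v(R)$. Since $V_i$ is a clique of $\cG$, we have $U \subseteq J_v(R+1)$ for all $v \in V_i$. The load of $i$ is thus at most $|U|^{-1} \sum_{j \in U} \sum_v a_{iv} x^j_v \le 1$.

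    For a party $k$, fix $v \in V_k$. Every $w \in V_k$ satisfies $J_v(R-1) \subseteq J_w(R)$ and $J_w(R+1) \subseteq J_v(R+2)$. Hence $k$ receives at least
    \[
        \omega^* \, |J_v(R-1)| \,/\, |J_v(R+2)|.
    \]
    If no agent is exactly $R$ hops from $v$, the two sets are equal. Otherwise, consider a shortest path of length $R$ from $v$. Its agents at the distances $0, 3, 6, \ldots \le R-2$ are dominated by distinct members of $J$, so $|J_v(R-1)| \ge (R-1)/3$. The agents at any given hop distance from $v$ form at most two cliques, one on each side, so $|J_v(R+2)| \le |J_v(R-1)| + 6$. The ratio is therefore at most $1 + 18/(R-1) \le 1 + \varepsilon$.
\end{proof}

For a fixed ratio $1 < \alpha < \beta(\Gamma)$, the optimal horizon on line $\Gamma$-instances thus lies between $\Omega(\log^{**} n)$ and $O(\log^* n)$. We have not determined its exact order. Nor do we know whether Theorem~\ref{thm:inapprox} holds for line instances in which $|I_v|$ and $|K_v|$ are bounded and only the radio graph is dense.

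\end{document}
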